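# A Short Proof of the Score Characterization for Overparameterized Fair Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness constraints imposed on training scores need not carry over to test scores when a model is overparameterized. Mai & Loubes (2026) quantified this gap by expressing both score distributions through the representer coefficients of the classifier. This paper gives a simpler, self-contained proof of their theorem. We construct an approximate solution of the optimality conditions whose distribution is known, and use convexity to show that the true solution is close to it. The construction rests on one elementary proposition about conditional expectations. No classifier is refitted on perturbed data, and no Hessian is inverted. The proof needs only bounded fourth moments and a twice continuously differentiable loss with no upper bound on its growth. It covers every ratio of dimension to sample size.

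## 1. Introduction

A classifier that fits its training set looks fair on that set, whatever it does on new data (Veldanda et al., 2023). Mai & Loubes (2026) developed a precise theory of this effect for fair empirical risk minimization (ERM). Their main result, Theorem 4.4, states that the test score is asymptotically Gaussian within each group. It also states that the training scores have the same law after a multiple of the representer coefficients is subtracted. Their criterion for equalized odds and their overcompensation method both follow from this theorem.

### 1.1. The Dependence Problem

The fitted weights depend on the noise that they multiply. The original proof handles this by refitting the classifier with one sample removed, with two samples removed, and with a noise entry also set to zero. It expands the differences between these fits, tracking the offset and the Lagrange multipliers along the way.

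We remove the dependence inside the matrix product instead. Before row $i$ of the noise matrix multiplies a random vector, we average that vector over row $i$. We call the result the *cavity product*. Its coordinates obey the ordinary central limit theorem, and it differs from the true product by an explicit term.

### 1.2. Our Contributions

We prove the full theorem, with the offset and both fairness constraints, in three steps.

- We solve a version of fair ERM in which a single Gaussian variable replaces the noise matrix. This fixes the constants of the theorem (Section 5.2).
- We iterate the cavity product to turn this scalar solution into an approximate solution of the actual problem (Section 5.3).
- We show by convexity that approximate solutions are close to the exact one (Section 5.1).

## 2. Related Work

**Fair ERM** Linear fairness constraints for kernel methods were proposed by Donini et al. (2018). The tunable constraint, the formulation of the data model and the theorem studied here are those of Mai & Loubes (2026).

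**Precise analyses of ERM** The original proof belongs to the leave-one-out line of El Karoui (2013) and Mai & Liao (2019). Recent relatives include Bellec (2026), for Gaussian designs, and Zhang et al. (2026), for data satisfying a Poincaré inequality. Both assume bounded loss derivatives, so neither covers the present setting. Obtaining the scalar equations from a convex problem in a Hilbert space is an idea found in Montanari et al. (2019) and Bellec & Koriyama (2023).

**Iterative constructions** Building a solution by iteration, and proving convergence through Gaussian correlations, goes back to Bolthausen (2014). Bayati & Montanari (2012) and Donoho & Montanari (2016) used this plan for convex estimators, relying on the state evolution theorem for approximate message passing. We follow the plan without invoking that theorem.

The closest precursors of our iteration are the self-avoiding cavity iteration of Chen & Tang (2021) and the Gaussian leave-one-out representation of Bao et al. (2023). Dwivedi & Kim (2026) prove state evolution when the fourth powers of the entries are uniformly integrable. Our use of conditional expectations reduces the Onsager correction to the variance formula for a discrete divergence (Decreusefond & Halconruy, 2019), which we rederive. The auxiliary Proposition 5.2 uses standard arguments of Litvak et al. (2005) and Odlyzko (1988).

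## 3. Problem Setup

We write $|\cdot|$ for the Euclidean norm. On both $\mathbb R^n$ and $\mathbb R^p$, we set $\langle u,v\rangle=u^\top v/n$ and $\|v\|^2=\langle v,v\rangle$. For scalar random variables, the same symbols denote the $L^2$ inner product and norm. A vector in $\mathbb R^n$ can thus be read as a random variable on $\{1,\dots,n\}$. Constants $C$ do not depend on $n$.

### 3.1. Fair ERM with Tunable Bias Compensation

Sample $i$ has a feature vector $z_i=\phi(x_i)\in\mathbb R^p$ and a group $g_i=(y_i,s_i)\in\{0,1\}^2$, made of its label and its sensitive attribute. Put $Z=[z_1,\dots,z_n]$ and $K=Z^\top Z$, and let $\hat\pi_g$ be the proportion of samples in group $g$. For fixed $\omega_0,\omega_1\in\mathbb R$, define

$$\hat\gamma_j(y,s)=\omega_j\frac{2y-1}{\hat\pi_{y0}+\hat\pi_{y1}}+\mathbf 1_{y=j}\frac{2s-1}{\hat\pi_{ys}},\qquad j\in\{0,1\}.\tag{1}$$

We identify a function of $g$ with the vector of its values at $g_1,\dots,g_n$. For fixed $\lambda>0$, the pair $(\hat\alpha,\hat b)$ solves

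$$\min_{\alpha,b}\ \frac1n\sum_i\ell(r_i,y_i)+\frac{\lambda}{2n^2}\alpha^\top K\alpha\quad\text{s.t.}\quad r=\tfrac1nK\alpha+b,\quad\langle\hat\gamma_0,r\rangle=\langle\hat\gamma_1,r\rangle=0.\tag{2}$$

This is Eq. (6) of Mai & Loubes (2026). The classifier is $\hat f(x)=\hat\beta^\top\phi(x)+\hat b$, where $\hat\beta=Z\hat\alpha/n$.

### 3.2. Optimality Conditions

Primes on $\ell$ denote derivatives in its first argument. Lagrange's conditions in the variables $(\beta,b)$ give

$$\hat r=\tfrac1nK\hat\alpha+\hat b,\qquad\lambda\hat\alpha_i+\ell'(\hat r_i,y_i)=\hat c_{g_i},\qquad\langle\hat\alpha,1\rangle=0,\qquad\langle\hat\gamma_j,\hat r\rangle=0,\tag{3}$$

for some $\hat c\in\operatorname{span}(\hat\gamma_0,\hat\gamma_1)$. In the overparameterized regime, $K$ is invertible with probability tending to one (Proposition 5.2), and (3) then describes the unique minimizer. If $K$ is singular, (2) determines $\hat\alpha$ only modulo $\ker K$, and we take any representative satisfying (3).

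### 3.3. Data Model

The features are split into a causal block $\mathcal S$ and a spurious block $\mathcal S^c$:

$$\phi(x)=m_g+e,\qquad m_{(y,s)}=\begin{bmatrix}y\mu_{\mathcal S}\\ s\mu_{\mathcal S^c}\end{bmatrix}.\tag{4}$$

The noise $e$ is independent of $g$. It has independent centered entries and covariance $\Sigma=\operatorname{diag}(\sigma_l)$.

## 4. Sharp Characterization of Fair ERM

**Assumption 4.1** (Training data). The training set $\mathcal D$ and the test point follow (4) with i.i.d. noise vectors whose entries have fourth moments at most $C$.

**Assumption 4.2** (Proportional regime). As $n\to\infty$, we have $p/n=\Theta(1)$ and $\hat\pi_g\to\pi_g>0$. Moreover, $|m_g|_\infty\le C/\sqrt n$, and $\sigma_-\le\sigma_l\le\sigma_+$ for positive constants $\sigma_\pm$.

**Assumption 4.3** (Loss). Each $\ell(\cdot,y)$ is nonnegative, strictly convex and $C^2$. There is an $r_0$ with $\ell'(r_0,1)<0<\ell'(r_0,0)$.

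These conditions follow from those of Mai & Loubes (2026). A strictly convex loss minimized at $r=y$ satisfies the last condition with $r_0=1/2$, and so does the logistic loss. Their Assumption 4.2 is printed with $p/n<1$, while their analysis concerns $p>n$. Both cases are included here.

Let $\widehat{\mathbb E}$ and $\widehat P$ denote training averages and frequencies. Set

$$\Delta_y=\widehat{\mathbb E}[\hat\alpha|y=1]-\widehat{\mathbb E}[\hat\alpha|y=0],\qquad\Delta_s=\widehat{\mathbb E}[\hat\alpha|s=1]-\widehat{\mathbb E}[\hat\alpha|s=0].$$

**Theorem 4.4** (Test and training scores; Mai & Loubes, 2026). *Under Assumptions 4.1–4.3, there is a deterministic $\nu\in[1/C,C]$ with the following property. Put $Q=(I+\nu\Sigma)^{-1}$, $\kappa=\frac1n\operatorname{Tr}Q\Sigma$, and*

$$\tilde\beta=Q\begin{bmatrix}\widehat P(y=0)\widehat P(y=1)\,\mu_{\mathcal S}\\ \widehat P(s=0)\widehat P(s=1)\,\mu_{\mathcal S^c}\end{bmatrix},\qquad\eta_{ys}=y\,\mu_{\mathcal S}^\top\tilde\beta_{\mathcal S}\Delta_y+s\,\mu_{\mathcal S^c}^\top\tilde\beta_{\mathcal S^c}\Delta_s+\hat b.$$

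*Given $\mathcal D$, let $\epsilon$ be a centered Gaussian variable with variance*

$$\frac{|\hat\alpha|^2}{n^2}\|Q\Sigma\|_F^2+\tilde\beta_{\mathcal S}^\top\Sigma_{\mathcal S\mathcal S}\tilde\beta_{\mathcal S}\,\Delta_y^2+\tilde\beta_{\mathcal S^c}^\top\Sigma_{\mathcal S^c\mathcal S^c}\tilde\beta_{\mathcal S^c}\,\Delta_s^2.$$

*Then, for every bounded Lipschitz $h$,*

$$\mathbb E[h(\hat f(x))|y,s]-\mathbb E[h(\eta_{ys}+\epsilon)|y,s,\mathcal D]\xrightarrow{P}0,\tag{5}$$

$$\widehat{\mathbb E}[h(\hat f(x)-\kappa\hat\alpha)|y,s]-\mathbb E[h(\hat f(x))|y,s]\xrightarrow{P}0.\tag{6}$$

*Both statements hold whether the test expectation is conditioned on $\mathcal D$ or averaged over it.*

As in the original proof, $\nu$ may depend on $n$, since $\Sigma$ and $\mu$ need not converge. The norm written $\|Q\Sigma\|_2$ in the source is the Frobenius norm, as its variance computation shows.

## 5. Ingredients of the Proof

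Assumptions 4.1–4.3 are in force throughout. All proofs are in Appendix A.

### 5.1. From Approximate to Exact Solutions

The first proposition will be applied both to the training set and to the scalar problem. It concerns triples $(A,R,b)\in L^2\times L^2\times\mathbb R$ on probability spaces carrying a label $g=(y,s)$, with the four group probabilities bounded below by a positive constant. Call a triple *admissible* if $c:=\lambda A+\ell'(R,y)$ is a function of $g$.

**Proposition 5.1** (Convexity).

*(a) A bound on $\mathbb E\ell(R,y)+\|R-b\|$ implies a bound on $b$. For an admissible triple, a bound on $\|A\|+\|R\|$ implies a bound on $c$.*

*(b) Let $\Delta$ denote differences between two bounded sequences of admissible triples, and let $\mathcal K$ be a bounded sequence of positive semidefinite operators. If*

$$\|\Delta R-\mathcal K\Delta A-\Delta b\|\to0,\qquad\langle\Delta A,1\rangle\to0,\qquad\langle\Delta c,\Delta R\rangle\to0,$$

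*then $\langle\Delta A,\mathcal K\Delta A\rangle$, $\Delta b$ and $\|\Delta R\|$ tend to zero.*

The underlying space may vary along the sequence. Part (b) is therefore a uniform implication, and it also holds with boundedness and convergence in probability.

The next proposition recovers the coefficients from the weights and the scores.

**Proposition 5.2** (Feature matrix). *We have $\|Z\|_{\rm op}=O_P(\sqrt n)$. For each $B$, there are $\delta,C>0$ such that the following holds on $\{\|Z\|_{\rm op}\le B\sqrt n\}$, outside an event of probability $o(1)$. Whenever $v\in\mathbb R^n$ is within $\varepsilon$ of a function of $g$ at all but $\delta n$ indices,*

$$\|v\|\le C(\varepsilon+|Zv|/n).\tag{7}$$

*If $\liminf p/n>1$, then $K$ is invertible with probability tending to one.*

### 5.2. The Scalar Problem

Let $g\sim\pi$ and $G\sim\mathcal N(0,1)$ be independent. Define $\gamma_j$ by (1) with $\pi$ in place of $\hat\pi$, and let $\mathcal C=\operatorname{span}(\gamma_0,\gamma_1)$. By (1), no nontrivial combination of $\gamma_0,\gamma_1$ is a function of $y$ alone. For $\nu\ge0$, define $Q$ and $\kappa$ as in Theorem 4.4, and put $\chi=\frac1n\operatorname{Tr}[(Q\Sigma)^2]$.

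**Proposition 5.3** (Scalar solution). *For each $n$, there are $\nu\ge1/C$, $\tau\ge0$, $b\in\mathbb R$, $c\in\mathcal C$ and $A,R\in L^2(g,G)$, all of norm at most $C$, with the following properties. Writing $\bar m=\mathbb E[Am_g]$ and $\bar\eta_g=m_g^\top Q\bar m+b$, we have*

$$R=\bar\eta_g+\tau G+\kappa A,\qquad\lambda A+\ell'(R,y)=c_g,\qquad\mathbb EA=0,\qquad R\perp\mathcal C,\tag{8}$$

$$\nu=\mathbb E\frac{\ell''(R,y)}{\lambda+\kappa\ell''(R,y)},\qquad\tau^2=\bar m^\top Q\Sigma Q\bar m+\chi\|A\|^2.\tag{9}$$

Equation (8) is the scalar counterpart of (3). It gives $A=U_g(\tau G)$, where $U_g(t)$ is the unique root of

$$\lambda U+\ell'(\bar\eta_g+t+\kappa U,\,y)=c_g.\tag{10}$$

The function $U_g$ is strictly decreasing. By the implicit function theorem, it is $C^1$ jointly in $t$ and its parameters, and

$$U_g'=-\frac{\ell''}{\lambda+\kappa\ell''}\in[-1/\kappa,0].$$

The first equation in (9) thus reads $\nu=-\mathbb EU_g'(\tau G)$.

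### 5.3. The Cavity Product

Let $X$ be a matrix with both dimensions of order $n$. Its entries are independent and centered, with variance $1/n$ and fourth moment $O(n^{-2})$. Let $\mathbb E_i$ average over row $i$, let $\mathbb E_{il}$ average over the entry $X_{il}$, and put $D_{il}=I-\mathbb E_{il}$. The *cavity product* of $X$ with a random vector $w=w(X)$ is

$$(X\diamond w)_i=\sum_lX_{il}\,\mathbb E_iw_l.$$

The same definition applies to $X^\top$, where it averages over columns of $X$. We call $w$ *stable* if

$$\max_l\mathbb Ew_l^4=O(1),\qquad\max_{i,l}\mathbb E\|D_{il}w\|^2=O(n^{-2}).$$

**Proposition 5.4** (Cavity product). *Let $w,\tilde w$ be stable, and set $t=X\diamond w$ and $\tilde t=X\diamond\tilde w$. Let $a_i=f_i(t_i)$, where the $f_i$ are deterministic, $|f_i(0)|+\sup|f_i'|\le C$, and the $f_i'$ are equicontinuous on compact sets, uniformly in $i$ and $n$.*

*(a) The vectors $t$ and $a$ are stable.*

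*(b) Suppose that the Gram matrix of $(w,\tilde w)$ for $\langle\cdot,\cdot\rangle$ tends in probability to a constant matrix $\Gamma$. For bounded deterministic weights $\zeta_i$ and continuous $\varphi$ of at most quadratic growth,*

$$\frac1n\sum_i\zeta_i\big[\varphi(t_i,\tilde t_i)-\mathbb E\varphi(\mathcal N(0,\Gamma))\big]\xrightarrow{P}0.$$

*(c) The ordinary and cavity products satisfy*

$$\Big\|X^\top a-X^\top\!\diamond a-\Big(\frac1n\sum_if_i'(t_i)\Big)w\Big\|\xrightarrow{P}0.$$

## 6. Further Discussion: What Has Been Simplified?

The following steps of the original proof are no longer needed.

| Original proof | Present proof |
|---|---|
| Three families of refitted classifiers, with expansions of coefficients, offset and multipliers | One monotonicity identity, Eq. (17) |
| Concentration of quadratic forms in an inverse Hessian, then a variance comparison to identify $\kappa$ | $\kappa$ is a normalized sum of slopes in Proposition 5.4(c) |
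| Covariance expansions to precision $o(1/n)$ for the fitted weights | The central limit theorem in Proposition 5.4(b) |
| A separate concentration argument for the offset | The candidate offset is deterministic |
| A lower bound on the whole spectrum of $K$ | The net argument behind (7) |

In exchange, we use Brouwer's theorem once and verify one scalar contraction. Apart from textbook facts, the only outside result is Latała's bound on the norm of a random matrix, stated in Appendix A.3.

## 7. Concluding Remarks

The constants $\kappa$ and $-\nu$ are the same correction term, computed once for $X$ and once for $X^\top$. The fairness constraints enter the construction only through the four numbers $c_g$ in (10), so they require no further probabilistic work. Like the original theorem, the result is asymptotic and gives no rate of convergence.

## A. Proof of theoretical results

**Notations.** Limits of random quantities are in probability. We write $L=\max_y\ell(0,y)$, and denote the diagonal entries of $Q\Sigma$ by

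$$q_l=\frac1{\nu+1/\sigma_l}\le\frac1{\nu+1/\sigma_+}.\tag{11}$$

We condition on the training groups. The scalar solution depends on them only through $\pi$, so the conclusions also hold when the groups are sampled i.i.d.

### A.1. Proof of Theorem 4.4

Take the solution from Proposition 5.3. We show that each expectation and average in (5)–(6) equals $\mathbb Eh(\bar\eta_g+\tau G)+o_P(1)$, for every fixed group $g$.

It suffices to work along subsequences on which $\nu,\kappa,\chi,\tau,b,\bar\eta_g,c_g$ converge. From now on these symbols, together with $U_g,A,R$, denote the limits, while $Q$ and $\bar m$ keep their values at $n$. The relations of Section 5.2 that involve $Q$ or $\bar m$ then hold up to $o(1)$, and the others hold exactly.

**Step 1: The iteration.** Let $X_{il}=e_{il}/\sqrt{n\sigma_l}$, $\rho=\|A\|$ and $u=\sqrt n\,\Sigma^{1/2}Q\bar m$. The entries of $u$ are bounded. Starting from $a^0=\rho\mathbf 1$, define

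$$\xi^k=X^\top\!\diamond a^{k-1},\qquad w^k_l=u_l+q_l\xi^k_l,\qquad t^k=X\diamond w^k,\qquad a^k_i=U_{g_i}(t^k_i).$$

For each fixed $k$, these vectors are stable by Proposition 5.4(a). Part (b) and (9) give

$$\|a^{k-1}\|\to\rho\quad\Longrightarrow\quad\|w^k\|^2=\|u\|^2+\chi\rho^2+o_P(1)\to\tau^2\quad\Longrightarrow\quad\|a^k\|\to\rho.$$

These limits therefore hold for every $k$.

Next we show by induction that $\|a^k-a^{k-1}\|^2$ has a deterministic limit $d_k$. We have $d_1=2\rho^2$ because $\mathbb EA=0$. Given $d_k$, part (b) yields $\|\xi^{k+1}-\xi^k\|^2\to d_k$ and $\|w^{k+1}-w^k\|^2\to\chi d_k$. Applying it again gives

$$d_{k+1}=\mathbb E\big(U_g(\tau G)-U_g(\tau\tilde G)\big)^2,$$

where $G,\tilde G$ are jointly Gaussian and standard, with a correlation $\varrho$ satisfying $2\tau^2(1-\varrho)=\chi d_k$.

Let $\theta_{gj}$ be the coefficients of $U_g(\tau\,\cdot)$ in the orthonormal Hermite basis. Since $1-\varrho^j\le j(1-\varrho)$,

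$$d_{k+1}=2\,\mathbb E\sum_j\theta_{gj}^2(1-\varrho^j)\le2(1-\varrho)\,\mathbb E\sum_jj\theta_{gj}^2=\chi d_k\,\mathbb E[U_g'(\tau G)^2].$$

We have $(U_g')^2\le-U_g'/\kappa$, so the last expectation is at most $\nu/\kappa$. By (11),

$$d_{k+1}\le\frac{\chi\nu}{\kappa}\,d_k\le\frac{\nu}{\nu+1/\sigma_+}\,d_k.$$

Hence $d_k\to0$.

**Step 2: An approximate solution.** Proposition 5.4(c), applied to $X^\top$ and to $X$, gives

$$\|Xw^k-t^k-\kappa a^{k-1}\|\to0,\qquad\|X^\top a^k-\xi^{k+1}+\nu w^k\|\to0.$$

Drop the superscript $k$. By Step 1,

$$\|Xw-t-\kappa a\|+\|X^\top a-\xi+\nu w\|\le C\sqrt{d_k}+o_P(1).\tag{12}$$

Define the candidate weights and scores by

$$\beta=(n\Sigma)^{-1/2}w=Q\big(\bar m+n^{-1/2}\Sigma^{1/2}\xi\big),\qquad r_i=\bar\eta_{g_i}+t_i+\kappa a_i.$$

Proposition 5.4(b) and the fourth-moment bound on $w$ give

$$m_g^\top\beta+b\to\bar\eta_g,\qquad\beta^\top\Sigma\beta\to\tau^2,\qquad|\beta|_\infty\to0.\tag{13}$$

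Part (b) also shows that the empirical law of $t$ in each group converges weakly, together with its second moment. In terms of the Wasserstein distance,

$$W_2\big(\text{empirical law of }\{t_i:g_i=g\},\ \mathcal N(0,\tau^2)\big)\to0.\tag{14}$$

Now let $k=k_n\to\infty$ so slowly that (13) and (14) still hold and the left side of (12) tends to zero. By (14), $\|a\|\to\rho$, and the group means of $a$ and $r$ tend to those of $A$ and $R$. Up to errors of Euclidean norm $o_P(1)$, we therefore have

$$\frac{Za}n=\frac1n\sum_ia_im_{g_i}+\frac{\Sigma^{1/2}X^\top a}{\sqrt n}\approx\bar m+\frac{\Sigma^{1/2}(\xi-\nu w)}{\sqrt n}=Q^{-1}\beta-\nu\Sigma\beta\approx\beta.\tag{15}$$

Also, $z_i^\top\beta=m_{g_i}^\top\beta+(Xw)_i$, so (12) and (13) give $\|Z^\top\beta+b-r\|\to0$. Using $\|Z\|_{\rm op}=O_P(\sqrt n)$, (8) and (10), we obtain the approximate form of (3):

$$\big\|r-\tfrac1nKa-b\big\|\to0,\qquad\lambda a_i+\ell'(r_i,y_i)=c_{g_i},\qquad\langle a,1\rangle\to0,\qquad\langle\hat\gamma_j,r\rangle\to0.\tag{16}$$

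**Step 3: Comparison with the exact solution.** We work on the event of Proposition 5.2, whose probability is asymptotically as close to one as we wish when $B$ is large.

We first bound the exact solution. Comparison with the feasible point $(0,0)$ gives

$$\frac1n\sum_i\ell(\hat r_i,y_i)+\frac\lambda2|\hat\beta|^2\le L.$$

Thus $\|\hat r-\hat b\|=\|Z^\top\hat\beta\|$ is bounded, and Proposition 5.1(a) bounds $\hat b$ and hence $\|\hat r\|$. The same reasoning on a sublevel set shows that a minimizer exists. By Chebyshev's inequality, $\ell'(\hat r_i,y_i)$ is bounded at all but $\delta n$ indices. Then (3) and (7) bound $\|\hat\alpha\|$, and Proposition 5.1(a) bounds $\hat c$.

The functions $\hat\gamma_j$ converge to the linearly independent functions $\gamma_j$. Consequently, $\hat c-c$ is a bounded combination of $\hat\gamma_0,\hat\gamma_1$ up to $o(1)$. By (3) and (16), $\langle\hat c-c,\hat r-r\rangle\to0$. Proposition 5.1(b), with $\mathcal K=K/n$, now gives

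$$|Z(\hat\alpha-a)|/n\to0,\qquad\hat b\to b,\qquad\|\hat r-r\|\to0.$$

In particular, $|\hat\beta-\beta|\to0$ by (15).

At all but $\delta n$ indices, we have $|\hat r_i|\le C$ and $|\hat r_i-r_i|\le C\|\hat r-r\|$. At those indices, uniform continuity of $\ell'$ on compact sets puts $\hat\alpha-a$ within $o_P(1)$ of $(\hat c-c)/\lambda$. A second use of (7) gives $\|\hat\alpha-a\|\to0$.

**Step 4: The three distributions.** The vector $\hat r-\kappa\hat\alpha$ is within $o_P(1)$ of $(\bar\eta_{g_i}+t_i)_i$ in the norm $\|\cdot\|$. By (14), the training average in (6) tends to $\mathbb Eh(\bar\eta_g+\tau G)$.

The test score is $m_g^\top\hat\beta+\hat b+e^\top\hat\beta$, and (13) holds with $(\hat\beta,\hat b)$ in place of $(\beta,b)$. Since $\sum_l\hat\beta_l^4\to0$, Lyapunov's central limit theorem gives the same limit for the test expectation conditioned on $\mathcal D$. Bounded convergence extends this to the expectation averaged over $\mathcal D$.

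Finally, put $\hat m=\frac1n\sum_i\hat\alpha_im_{g_i}$. Because $\sum_i\hat\alpha_i=0$, we have

$$\frac1n\sum_i\hat\alpha_iy_i=\widehat P(y=0)\widehat P(y=1)\Delta_y,$$

and likewise for $s$. The two blocks of $Q\hat m$ are therefore $\Delta_y\tilde\beta_{\mathcal S}$ and $\Delta_s\tilde\beta_{\mathcal S^c}$. Since $|\hat m-\bar m|\to0$ and $\|\hat\alpha\|\to\|A\|$,

$$\eta_{ys}=m_g^\top Q\hat m+\hat b\to\bar\eta_g,\qquad\operatorname{Var}(\epsilon|\mathcal D)=\hat m^\top Q\Sigma Q\hat m+\frac{\|Q\Sigma\|_F^2}n\|\hat\alpha\|^2\to\tau^2.$$

The Gaussian expectation in (5) thus has the same limit as the other two terms. ∎

### A.2. Proof of Proposition 5.1

(a) By Markov's inequality, every group contains a point at which $\ell(R,y)+(R-b)^2$ is bounded. Assumption 4.3 gives $\ell(r,0)\to\infty$ as $r\to+\infty$, and $\ell(r,1)\to\infty$ as $r\to-\infty$. A group with $y=0$ therefore bounds $b$ above, and a group with $y=1$ bounds it below. To bound $c_g$, evaluate $\lambda A+\ell'(R,y)$ at a point of group $g$ where $A^2+R^2$ is bounded.

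(b) Write $\varepsilon=\Delta R-\mathcal K\Delta A-\Delta b$. Pairing $\Delta c=\lambda\Delta A+\Delta\ell'$ with $\Delta R$ gives

$$\lambda\langle\Delta A,\mathcal K\Delta A\rangle+\langle\Delta\ell',\Delta R\rangle=\langle\Delta c,\Delta R\rangle-\lambda\langle\Delta A,\varepsilon+\Delta b\rangle\to0.\tag{17}$$

Both terms on the left are nonnegative, so both tend to zero. Hence $\|\mathcal K\Delta A\|\to0$ and $\|\Delta R-\Delta b\|\to0$.

Suppose that $|\Delta b|\ge2\delta>0$ along a subsequence. Eventually, on a set of probability at least $1/2$, both scores lie in a fixed compact interval and differ by at least $\delta$. Strict convexity bounds $\Delta\ell'\,\Delta R$ below by a positive constant on that set, contradicting (17). ∎

### A.3. Proof of Proposition 5.2

Latała (2005) proved that a matrix $W$ with independent centered entries satisfies, for a universal constant $C$,

$$\mathbb E\|W\|_{\rm op}\le C\Big[\max_i\Big(\sum_j\mathbb EW_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EW_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EW_{ij}^4\Big)^{1/4}\Big].$$

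Apply this to $Z-\mathbb EZ$. Since $\|\mathbb EZ\|_F=O(\sqrt n)$, we obtain $\|Z\|_{\rm op}=O_P(\sqrt n)$.

If $Y$ has variance at least $\sigma_-$ and a bounded fourth central moment, then $\mathbb EY^4\le C(\mathbb EY^2)^2$, whatever its mean. The Paley–Zygmund inequality gives $P(|Y|\ge\delta_0)\ge\delta_0$ for a constant $\delta_0>0$. For fixed $v$ with $|v|=1$, this applies to the $p$ independent coordinates of $Zv$. Hoeffding's inequality then gives

$$P(|Zv|\le2\delta_1\sqrt n)\le e^{-\delta_1n}$$

for a constant $\delta_1>0$.

The vectors that equal a function of $g$ at all but $\delta n$ indices lie in $\binom n{\lfloor\delta n\rfloor}$ subspaces of dimension at most $\delta n+4$. The unit spheres of these subspaces have a $(\delta_1/B)$-net of total size at most

$$\binom n{\lfloor\delta n\rfloor}(1+2B/\delta_1)^{\delta n+4}\le e^{\delta_1n/2},$$

for small $\delta$ and large $n$. A union bound, together with $\|Z\|_{\rm op}\le B\sqrt n$, gives $|Zv|/n\ge\delta_1\|v\|$ for all such vectors. Adding a vector with entries at most $\varepsilon$ in absolute value yields (7).

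Lastly, a subspace of dimension less than $n$ is a graph over fewer than $n$ coordinates. Given these coordinates of $z_i$, each remaining coordinate takes its prescribed value with probability at most $1-\delta_0$. Apply this to the span of the other columns of $Z$ to get $P(K\text{ singular})\le n(1-\delta_0)^{p-n}$. ∎

### A.4. Proof of Proposition 5.3

Fix $\kappa_0\in(0,1]$, and temporarily redefine $\kappa=\max(\frac1n\operatorname{Tr}Q\Sigma,\kappa_0)$. In this proof, $C$ is also independent of $\kappa_0$. Define an operator on $L^2(g,G)$ by

$$\mathcal KA=\kappa A+m_g^\top Q\,\mathbb E[Am_g].$$

Both $\|Q\|_{\rm op}$ and $\frac1n\operatorname{Tr}Q\Sigma$ are of order $1/(1+\nu)$. Thus $\kappa I\preceq\mathcal K\preceq C\kappa I$ and $1/\kappa\le C(1+\nu)$.

**Solving (8).** For given $\nu,\tau\ge0$, minimize

$$\mathbb E\ell(R,y)+\frac\lambda2\langle A,\mathcal KA\rangle,\qquad\text{where }A=\mathcal K^{-1}(R-b-\tau G),$$

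over $R\perp\mathcal C$ and $b\in\mathbb R$. The functional is convex, lower semicontinuous and finite at $(0,0)$. It is coercive by Proposition 5.1(a), so it has a minimizer.

Varying $b$ gives $\mathbb EA=0$. Next, vary $R$ by bounded functions orthogonal to $\mathcal C$ and supported on $\{|R|\le M\}$. This shows that $\lambda A+\ell'(R,y)$ agrees on that set with an element of $\mathcal C$. For large $M$, the set has positive mass in every group, so this element does not depend on $M$. This proves (8).

The minimizers are bounded when $(\nu,\tau)$ ranges over a compact set. Proposition 5.1(b) and $\mathcal K\succeq\kappa_0I$ show that $(A,R,b)$ is unique and continuous in $(\nu,\tau)$.

**Solving (9).** Denote the right sides of (9) by $\nu_1$ and $\tau_1^2$, and put $\tau_0^2=\sigma_+L/\lambda$. Since $\nu_1\le1/\kappa$, Brouwer's theorem gives a fixed point of

$$(\nu,\tau)\mapsto\big(\nu_1,\min(\tau_1,\tau_0)\big)\quad\text{on }[0,1/\kappa_0]\times[0,\tau_0].$$

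At this point, Gaussian integration by parts gives $\mathbb E[\tau GA]=-\nu\tau^2$. By convexity and (8),

$$L\ge\mathbb E\ell(R,y)-\langle\ell'(R,y),R\rangle=\mathbb E\ell(R,y)+\lambda\big(\langle A,\mathcal KA\rangle-\nu\tau^2\big).\tag{18}$$

By (11), $\langle A,\mathcal KA\rangle\ge(\nu+1/\sigma_+)\tau_1^2$. Since $\tau\le\tau_1$, it follows that

$$\mathbb E\ell(R,y)+\lambda\tau_1^2/\sigma_+\le L.$$

Hence $\tau_1\le\tau_0$, so $\tau=\tau_1$ and (9) holds.

**Bounds.** From (18) and $\kappa\nu\le1$, we get $\|\mathcal KA\|^2\le C\kappa\langle A,\mathcal KA\rangle\le C$. Proposition 5.1(a) then gives $|b|+\|R\|\le C$. Splitting the expectation in (9) at $|R|=M$ yields

$$\nu\le\frac1\lambda\max_{y,\,|r|\le M}\ell''(r,y)+\frac{C(1+\nu)}{M^2}.$$

A large constant $M$ gives $\nu\le C$, and hence $\frac1n\operatorname{Tr}Q\Sigma\ge1/C$. Choosing $\kappa_0$ below this bound restores the original definition of $\kappa$. It follows that $\|A\|\le C$, and Proposition 5.1(a) bounds $c$.

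It remains to bound $\nu$ below. Suppose that $\nu\to0$ along a sequence of these solutions, and pass to a subsequence on which the scalar parameters converge. In the limit, $\mathbb E[\tau G\,U_g(\tau G)]=0$. Since $U_g$ is strictly decreasing, the limit of $\tau$ is zero. As $\chi\ge1/C$, (9) gives $A\to0$, and (8) gives $c_g=\ell'(b,y)$ in the limit. This element of $\mathcal C$ depends on $y$ alone, so it vanishes. Then $b$ minimizes both losses, contrary to Assumption 4.3. ∎

### A.5. Proof of Proposition 5.4

We use two elementary facts. For deterministic $v$, expanding the powers gives

$$\mathbb E(Xv)_i^2=\|v\|^2,\qquad\mathbb E(Xv)_i^4\le C\|v\|^4.\tag{19}$$

If $v$ is stable and $\bar v$ is its average over a set $J$ of $O(n)$ entries of $X$, the Efron–Stein inequality gives

$$\mathbb E\|v-\bar v\|^2\le\sum_{(i,l)\in J}\mathbb E\|D_{il}v\|^2=O(1/n).\tag{20}$$

**(a)** By (19) and Jensen's inequality, $\mathbb Et_i^4=O(1)$. Directly from the definition,

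$$D_{il}t_i=X_{il}\,\mathbb E_iw_l,\qquad D_{jl}t_i=(X\,\mathbb E_iD_{jl}w)_i\quad(j\ne i).\tag{21}$$

These have second moments $O(1/n)$ and $O(n^{-2})$, respectively, so $t$ is stable. A Lipschitz map increases conditional variances by at most a constant factor:

$$\mathbb E_{jl}(D_{jl}a_i)^2\le C\,\mathbb E_{jl}(D_{jl}t_i)^2.\tag{22}$$

Together with $|a_i|\le C(1+|t_i|)$, this shows that $a$ is stable.

**(b)** Fix two rows $i\ne j$, and replace $w,\tilde w$ by their averages over both rows. By (19) and (20), this changes $t_i,\tilde t_i,t_j,\tilde t_j$ by $O(n^{-1/2})$ in $L^2$, and leaves the limiting Gram matrix unchanged.

Given the other rows, the two resulting pairs are independent. Each is a sum of independent terms whose fourth moments total $O_P(1/n)$. Lyapunov's theorem shows that $(t_i,\tilde t_i,t_j,\tilde t_j)$ converges in law to two independent $\mathcal N(0,\Gamma)$ pairs, along any sequence of choices of $i\ne j$.

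For bounded $\varphi$, the average in (b) therefore has second moment tending to zero. For general $\varphi$, the variables $\varphi(t_i,\tilde t_i)$ are bounded in $L^2$ by (a), so truncation completes the proof.

**(c)** Fix a column $l$. All estimates below are uniform in $l$. Abbreviate $x_i=X_{il}$ and $D_i=D_{il}$. Let $\bar a$ be the average of $a$ over column $l$, and put $H_i=x_i(a_i-\bar a_i)$. Since $\mathbb E_{il}[x_i\bar a_i]=0$,

$$(X^\top a-X^\top\!\diamond a)_l=\sum_iH_i=\sum_iD_iH_i+\sum_i\mathbb E_{il}[x_ia_i].\tag{23}$$

*The first sum vanishes.* The $D_i$ are commuting orthogonal projections in $L^2$, so

$$\mathbb E\Big(\sum_iD_iH_i\Big)^2=\sum_{i,j}\mathbb E\big[(D_iD_jH_i)(D_iD_jH_j)\big]\le\sum_i\mathbb EH_i^2+\sum_{i\ne j}\mathbb E(D_jH_i)^2.$$

For $i\ne j$, we have $D_jH_i=x_iD_ja_i$. Use (22), then Cauchy–Schwarz over row $i$ with (19) and (21):

$$\mathbb E(D_jH_i)^2\le C\,\mathbb E[x_i^2(D_jt_i)^2]\le\frac Cn\,\mathbb E\|D_jw\|^2=O(n^{-3}).$$

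For the diagonal terms, write $H_i=x_iD_ia_i+x_i\mathbb E_{il}(a_i-\bar a_i)$. The Lipschitz bound gives $|D_ia_i|\le C(|x_i|+n^{-1/2})|\mathbb E_iw_l|$. By independence and (20),

$$\sum_i\mathbb EH_i^2\le O(1/n)+2\,\mathbb E\|a-\bar a\|^2=O(1/n).$$

Thus $\sum_iD_iH_i$ is $O(n^{-1/2})$ in $L^2$.

*The second sum is the correction.* Write $t_i=t_i^\circ+x_iv_i$, where $v_i=\mathbb E_iw_l$. Neither $t_i^\circ$ nor $v_i$ depends on $x_i$. By the mean value theorem,

$$a_i=f_i(t_i^\circ)+x_iv_i\big(f_i'(t_i^\circ)+\varepsilon_i\big).$$

Both $\varepsilon_i$ and $f_i'(t_i^\circ)-f_i'(t_i)$ are bounded. They tend to zero in probability uniformly in $i$, because the $t_i$ are tight, $x_iv_i\to0$, and the $f_i'$ are equicontinuous. They therefore tend to zero in $L^4$. Now

$$n\,\mathbb E_{il}[x_ia_i]=v_i\big(f_i'(t_i^\circ)+\mathbb E_{il}[nx_i^2\varepsilon_i]\big),\qquad\big|\mathbb E_{il}[nx_i^2\varepsilon_i]\big|\le C(\mathbb E_{il}\varepsilon_i^2)^{1/2}.$$

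Since $v_i$ is bounded in $L^4$, it follows that

$$\sum_i\mathbb E_{il}[x_ia_i]=\frac1n\sum_if_i'(t_i)\,\mathbb E_iw_l+o(1)\quad\text{in }L^2.$$

Finally, replacing each $\mathbb E_iw$ by $w$ changes the vector of these sums by at most $\frac Cn\sum_i\|\mathbb E_iw-w\|$ in norm. This is $O_P(n^{-1/2})$ by (20). Substitution into (23) proves (c). ∎
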